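\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SCP}{\mathrm{SCP}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A SHORT CONVERGENCE PROOF FOR THE REGULARIZED SAMPLE AVERAGE APPROXIMATION OF TWO-STAGE COURNOT-NASH EQUILIBRIUM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regularized sample average approximation method for a two-stage stochastic Cournot-Nash game was introduced and shown to converge by Jiang, Shi, Wang and Chen. We give a short, self-contained proof of their convergence theorem. Solutions are constructed from a scalar equation and Brouwer's theorem, and one monotonicity estimate controls the regularization error and the sampling error together. The same estimate shows that the two limits may be taken jointly, and that the root mean square error is $O(\epsilon^{1/2}+\nu^{-1/2})$ for regularization parameter $\epsilon$ and sample size $\nu$.
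\end{abstract}

\noindent\emph{Mathematics subject classification:} 90C15, 90C33.\\
\emph{Key words:} Two-stage stochastic variational inequalities, Cournot-Nash equilibrium, Regularization, Sample average approximation.

\section{Introduction}

We study a market in which $J$ agents produce a commodity before the demand is known and decide how much of it to sell afterwards. The Cournot-Nash equilibria of this market are described by a two-stage stochastic complementarity problem (SCP), a special two-stage stochastic variational inequality (SVI). Its multipliers need not be unique. Jiang, Shi, Wang and Chen \cite{JSWC} therefore regularized the multipliers with a parameter $\epsilon>0$ and applied sample average approximation (SAA) with $\nu$ samples. Their main theorem \cite[Theorem 4.3]{JSWC} concerns the resulting production vector $x^\epsilon_\nu$. It states that, if prices are bounded above, then with probability (w.p.) 1
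\begin{equation}\label{target}
\limsup_{\epsilon\downarrow0}\,\lim_{\nu\to\infty}x^\epsilon_\nu\subseteq S^*,
\end{equation}
where $S^*$ is the set of first-stage solutions of the SCP and $\limsup$ denotes the set of accumulation points. Our aim is a simpler proof of this theorem.

Multi-stage SVIs were formulated by Rockafellar and Wets \cite{RW}. Chen, Sun and Xu \cite{CSX} analyzed strongly monotone two-stage linear problems, and Chen, Shapiro and Sun \cite{CSS} studied SAA for two-stage generalized equations. Jiang and Li \cite{JL} later considered regularized SAA for two-stage SVIs with a monotone second stage. Chen, Shi and Wang \cite{CSW} treated a variant of the present game with finitely many scenarios.

The proof of \eqref{target} in \cite{JSWC} handles the two limits by different means. For $\epsilon\downarrow0$, it solves the second stage in terms of three index sets, estimates the distance to the least-norm multiplier case by case, invokes a Lipschitz theorem for linear complementarity problems, and passes to subsequences. For $\nu\to\infty$, it uses a uniform law of large numbers and a general SAA consistency theorem. Solvability of the regularized problem rests on \cite{CSX}.

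Our starting point is that the problem is strongly monotone in the production vector even when $\epsilon=0$, while the multipliers can be chosen no larger than the price bound. This leads to the following contributions.
\begin{itemize}
\item A single construction solves the original, the regularized and the sampled problems.
\item A single estimate, Theorem \ref{th:est}, gives both limits in \eqref{target}. Beyond elementary analysis, the proof uses only Brouwer's fixed point theorem and the strong law of large numbers for bounded random variables.
\item The conclusion is strengthened. The set $S^*$ is a single point, one null set serves for all $\epsilon$, the limits may be taken jointly, and the error has an explicit bound.
\end{itemize}

The individual devices have precedents. Reducing a Cournot game to an equation in the total supply is classical, see Szidarovszky and Yakowitz \cite{SY}, and our formula \eqref{formula} merges the three cases of \cite[Theorem 3.1]{JSWC}. Adding the monotonicity inequalities of the two stages is standard for strongly monotone problems, see \cite{CSX} and Chen, Guo and Lee \cite[Lemma 2.1]{CGL}. For strongly convex programs, Milz \cite[Lemma 6]{M} bounded the SAA error by the sampling error at the true solution. Koshal, Nedi\'c and Shanbhag \cite{KNS} obtained primal errors of order $\sqrt\epsilon$ for regularized multipliers in deterministic optimization. Comparing two regularization parameters is familiar from Yosida approximation \cite{B}. What we add is the combination of these devices in an estimate that remains valid at $\epsilon=0$.

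Section 2 recalls the model. Section 3 constructs the solutions and proves the estimate. Section 4 deduces the convergence theorems, and Section 5 concludes.

\section{Two-stage stochastic Cournot-Nash model}

Let $\xi$ be a random vector with distribution $P$ on a Borel set $\Xi\subseteq\R^d$. Agent $j\in\{1,\dots,J\}$ first produces $x_j\ge0$ at cost $\frac12c_jx_j^2+a_jx_j$, where $c_j,a_j>0$. After observing $\xi$, the agent supplies $y_j(\xi)\in[0,x_j]$ at the net price $p_j(\xi)-\gamma(\xi)\sum_iy_i(\xi)$, where $p=(p_1,\dots,p_J)^T$ and $\gamma$ are measurable. The multiplier of the constraint $y_j(\xi)\le x_j$ is $\lambda_j(\xi)$. With $e$ the vector of ones, put
\[
C=\mathrm{diag}(c_1,\dots,c_J),\quad c=\min_jc_j,\quad a=(a_1,\dots,a_J)^T,\quad \Pi(\xi)=\gamma(\xi)(ee^T+I).
\]
We write $\norm{\cdot}$ for the Euclidean norm and $u_+$ for the componentwise positive part of $u$.

\begin{assumption}\label{as}
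There is a constant $p_0>0$ such that, for $P$-almost every (a.e.) $\xi$, we have $\gamma(\xi)>0$ and $p_j(\xi)\le p_0$ for all $j$.
\end{assumption}

This is our standing assumption. It follows from the hypotheses of \cite[Theorem 4.3]{JSWC}, which also require $\gamma$ to be bounded away from zero. We delete a null set from $\Xi$ so that the inequalities hold for every $\xi\in\Xi$. W.p.~1, no sample falls in the deleted set.

For $\epsilon\ge0$ and a probability measure $Q$ on $\Xi$, the problem $\SCP(\epsilon,Q)$ asks for $x\in\R^J$ and measurable $y,\lambda:\Xi\to\R^J$, with $\lambda$ integrable under $Q$, such that
\begin{equation}\label{first}
0\le x\ \perp\ Cx+a-\E_Q[\lambda]\ge0
\end{equation}
and, for $Q$-a.e.\ $\xi$,
\begin{equation}\label{second}
0\le y\ \perp\ \Pi y+\lambda-p\ge0,\qquad
0\le\lambda\ \perp\ x-y+\epsilon\lambda\ge0.
\end{equation}
Here and below the argument $\xi$ is often suppressed.

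The equilibrium problem of \cite{JSWC} is $\SCP(0,P)$, and $S^*$ is the set of $x$-components of its solutions. The essential boundedness of $y$ required there is automatic, since $0\le y\le x$. The regularized problem is $\SCP(\epsilon,P)$ with $\epsilon>0$. The regularized SAA problem is $\SCP(\epsilon,P_\nu)$, where $P_\nu$ is the empirical measure of the first $\nu$ terms of a sequence $\xi_1,\xi_2,\dots$ of independent samples from $P$.\footnote{One may instead attach a separate pair $(y,\lambda)$ to each sample index. For $\epsilon>0$ this gives the same problem, since \eqref{mon2} below, with $\delta=\epsilon$ and $x'=x$, forces equal samples to have equal pairs.}

\section{Structure of the regularized problem}

In this section $\epsilon\ge0$ and $Q$ are arbitrary. We begin by solving the second stage.

\begin{lemma}\label{lem:second}
There are maps $Y,\Lambda:\R_+\times\R^J_+\times\Xi\to\R^J$ such that $(Y,\Lambda)(\epsilon,x,\xi)$ satisfies \eqref{second} and $\Lambda(\epsilon,x,\xi)\in[0,p_0]^J$ for all $(\epsilon,x,\xi)$. Both are continuous functions of $(\epsilon,x,\gamma(\xi),p(\xi))$, and hence measurable in $\xi$.
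\end{lemma}

\begin{proof}
Write $\theta=(\epsilon,x,\gamma,p)$. For a trial value $t\ge0$ of the total supply, define
\begin{equation}\label{formula}
r_j=\Big(\frac{p_j}{\gamma}-t\Big)_+,\qquad
\lambda_j=\frac{\gamma\,(r_j-x_j)_+}{1+\epsilon\gamma},\qquad
y_j=r_j-\frac{\lambda_j}{\gamma}.
\end{equation}
Then $0\le\lambda_j\le\gamma r_j\le p_0$. As a function of $r_j\ge0$, the number $y_j$ is nondecreasing and vanishes at $0$. So $y_j$ is nonnegative and nonincreasing in $t$. The continuous function $g(t,\theta)=t-\sum_jy_j$ therefore satisfies
\[
g(0,\theta)\le0,\qquad g(t,\theta)-g(s,\theta)\ge t-s\quad\text{for }t\ge s\ge0.
\]
Thus $g(\cdot,\theta)$ has a unique zero $T(\theta)$. It is continuous in $\theta$, because
\[
|T(\theta')-T(\theta)|\le|g(T(\theta),\theta')|\to0\quad\text{as }\theta'\to\theta.
\]
Let $(Y,\Lambda)$ be the pair $(y,\lambda)$ at $t=T(\theta)$. For this pair $\sum_jy_j=t$, so
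\begin{align*}
(\Pi y+\lambda-p)_j&=\gamma t+\gamma r_j-p_j=(\gamma t-p_j)_+,\\
(x-y+\epsilon\lambda)_j&=x_j-r_j+(r_j-x_j)_+=(x_j-r_j)_+.
\end{align*}
If the first quantity is positive, then $r_j=0$ and so $y_j=0$. If the second is positive, then $\lambda_j=0$. This proves \eqref{second}.
\end{proof}

Next we record the monotonicity of each stage. Differences are written as $\Delta x=x-x'$, and likewise for $y$ and $\lambda$.

\begin{lemma}\label{lem:mon}
{\rm(i)} If $(x,\lambda)$ and $(x',\lambda')$ satisfy \eqref{first} for measures $Q$ and $Q'$ respectively, then
\begin{equation}\label{mon1}
c\norm{\Delta x}^2\le\Delta x^T\big(\E_Q[\lambda]-\E_{Q'}[\lambda']\big).
\end{equation}
{\rm(ii)} If $(x,y,\lambda)$ and $(x',y',\lambda')$ satisfy \eqref{second} at the same $\xi$, with parameters $\epsilon\ge0$ and $\delta\ge0$ respectively, then
\begin{equation}\label{mon2}
\Delta x^T\Delta\lambda+\gamma\norm{\Delta y}^2+\norm{\sqrt\epsilon\,\lambda-\sqrt\delta\,\lambda'}^2
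\le(\sqrt\epsilon-\sqrt\delta)^2\,\lambda^T\lambda'.
\end{equation}
\end{lemma}

\begin{proof}
If $0\le u\perp w\ge0$ and $0\le u'\perp w'\ge0$, then $(u-u')^T(w-w')=-u^Tw'-w^Tu'\le0$. Applied to \eqref{first}, this gives \eqref{mon1}. Applied to the two conditions in \eqref{second}, it gives
\[
\Delta y^T(\Pi\Delta y+\Delta\lambda)\le0,\qquad
\Delta\lambda^T(\Delta x-\Delta y+\epsilon\lambda-\delta\lambda')\le0.
\]
When these are added, the terms $\Delta y^T\Delta\lambda$ cancel. Now \eqref{mon2} follows from $\Delta y^T\Pi\Delta y\ge\gamma\norm{\Delta y}^2$ and the identity
\[
\Delta\lambda^T(\epsilon\lambda-\delta\lambda')=\norm{\sqrt\epsilon\,\lambda-\sqrt\delta\,\lambda'}^2-(\sqrt\epsilon-\sqrt\delta)^2\,\lambda^T\lambda'.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:exist}
The problem $\SCP(\epsilon,Q)$ has a solution of the form
\begin{equation}\label{sol}
x^\epsilon_Q,\qquad y^\epsilon_Q=Y(\epsilon,x^\epsilon_Q,\cdot),\qquad \lambda^\epsilon_Q=\Lambda(\epsilon,x^\epsilon_Q,\cdot).
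\end{equation}
All its solutions have the same $x$ and, $Q$-a.e., the same $y$. If $\epsilon>0$, they also have the same $\lambda$, $Q$-a.e.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:second} and bounded convergence, the map
\begin{equation}\label{map}
x\mapsto C^{-1}\big(\E_Q[\Lambda(\epsilon,x,\cdot)]-a\big)_+
\end{equation}
is continuous and sends the cube $[0,p_0/c]^J$ into itself. By Brouwer's theorem, a continuous self-map of a cube has a fixed point. Since $C$ is diagonal with positive diagonal entries, a fixed point $x$ satisfies \eqref{first} with $\lambda=\Lambda(\epsilon,x,\cdot)$. This gives \eqref{sol}.

For any two solutions, integrate \eqref{mon2} with $\delta=\epsilon$ and add \eqref{mon1} with $Q'=Q$. The result is
\[
c\norm{\Delta x}^2+\E_Q\big[\gamma\norm{\Delta y}^2+\epsilon\norm{\Delta\lambda}^2\big]\le0,
\]
which proves the uniqueness assertions.
\end{proof}

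The solution \eqref{sol} satisfies \eqref{second} at \emph{every} $\xi\in\Xi$. We can therefore compare solutions for different measures, even mutually singular ones. Put $K=p_0\sqrt{J/c}$.

\begin{theorem}\label{th:est}
For all $\epsilon,\delta\ge0$ and every probability measure $Q$ on $\Xi$,
\begin{equation}\label{est}
\norm{x^\epsilon_Q-x^\delta_P}\le K\,|\sqrt\epsilon-\sqrt\delta|+\frac1c\,\big\|\E_Q[\lambda^\delta_P]-\E_P[\lambda^\delta_P]\big\|.
\end{equation}
\end{theorem}

\begin{proof}
Call the two terms on the right $A$ and $B$. Let $(x,y,\lambda)$ and $(x',y',\lambda')$ be the solutions \eqref{sol} of $\SCP(\epsilon,Q)$ and $\SCP(\delta,P)$. Since $\lambda^T\lambda'\le Jp_0^2$, inequality \eqref{mon2} gives $\Delta x^T\Delta\lambda\le cA^2$ at every $\xi$. Hence, by \eqref{mon1},
\[
c\norm{\Delta x}^2\le\E_Q[\Delta x^T\Delta\lambda]+\Delta x^T\big(\E_Q[\lambda']-\E_P[\lambda']\big)\le cA^2+cB\norm{\Delta x}.
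\]
Thus $\norm{\Delta x}\,(\norm{\Delta x}-B)\le A^2$, which forces $\norm{\Delta x}\le A+B$.
\end{proof}

\section{Convergence analysis}

We now read off the convergence results from \eqref{est}. Theorems \ref{th:reg}, \ref{th:saa} and \ref{th:main} correspond to the theorems with the same numbers in \cite{JSWC}. Write $(x^\epsilon,y^\epsilon,\lambda^\epsilon)$ for the solution \eqref{sol} with $Q=P$, and put $x^\epsilon_\nu=x^\epsilon_{P_\nu}$. Proposition \ref{prop:exist} shows that
\[
S^*=\{x^0\}.
\]

\subsection{Convergence of the regularized solutions}

\begin{theorem}\label{th:reg}
Under Assumption \ref{as}, $\norm{x^\epsilon-x^0}\le K\sqrt\epsilon$. Moreover, for every $\xi\in\Xi$,
\[
\big(y^\epsilon(\xi),\lambda^\epsilon(\xi)\big)\to\big(y^0(\xi),\lambda^0(\xi)\big)\quad\text{as }\epsilon\downarrow0.
\]
Thus the regularized solutions converge to a solution of $\SCP(0,P)$.
\end{theorem}

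\begin{proof}
Take $Q=P$ and $\delta=0$ in \eqref{est}. The second assertion then follows from \eqref{sol} and the continuity of $Y$ and $\Lambda$ in $(\epsilon,x)$.
\end{proof}

The bound on prices is not repeated in the statement of \cite[Theorem 4.1]{JSWC}, but its proof uses it through \cite[Lemma 4.1]{JSWC}. The following example, which is not needed later, shows that some such hypothesis is necessary.

\begin{example}
Let $J=1$, $c_1=a_1=1$ and $p=2\gamma$, where $\gamma\ge1$ and $\E_P[\gamma]=\infty$. Then $m_\epsilon=\E_P[2\gamma/(1+2\epsilon\gamma)]$ is finite for $\epsilon>0$ and tends to infinity as $\epsilon\downarrow0$. Once $m_\epsilon>1$, the regularized problem is solved by
\[
x=\frac{m_\epsilon-1}{m_\epsilon+1},\qquad\lambda=\frac{2\gamma(1-x)}{1+2\epsilon\gamma},\qquad y=x+\epsilon\lambda.
\]
As $\epsilon\downarrow0$, the triple $(x,y,\lambda)$ tends pointwise to $(1,1,0)$, which violates \eqref{first}.
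\end{example}

\subsection{Convergence of the regularized SAA solutions}

For $Q=P_\nu$, the last term of \eqref{est} is
\[
\eta_\nu(\delta)=\frac1c\,\Big\|\frac1\nu\sum_{\ell=1}^\nu\lambda^\delta(\xi_\ell)-\E_P[\lambda^\delta]\Big\|.
\]
The function $\lambda^\delta$ is bounded and does not depend on the samples. By the strong law of large numbers, the event
\[
\Omega_0=\{\eta_\nu(\delta)\to0\text{ as }\nu\to\infty\text{, for every rational }\delta\ge0\}
\]
has probability 1.

\begin{theorem}\label{th:saa}
Under Assumption \ref{as}, on $\Omega_0$ we have $\lim_{\nu\to\infty}x^\epsilon_\nu=x^\epsilon$ for all $\epsilon\ge0$.
\end{theorem}

\begin{proof}
Comparing both $x^\epsilon_\nu$ and $x^\epsilon$ with $x^\delta$ by \eqref{est}, we get
\[
\norm{x^\epsilon_\nu-x^\epsilon}\le2K\,|\sqrt\epsilon-\sqrt\delta|+\eta_\nu(\delta).
\]
Take the upper limit as $\nu\to\infty$ with $\delta$ rational, and then let $\delta\to\epsilon$.
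\end{proof}

We arrive at the main theorem.

\begin{theorem}\label{th:main}
Under Assumption \ref{as}, $S^*=\{x^0\}$ and, w.p.~1,
\[
\lim_{\epsilon\downarrow0}\,\lim_{\nu\to\infty}x^\epsilon_\nu=\lim_{(\epsilon,\nu)\to(0,\infty)}x^\epsilon_\nu=x^0.
\]
In particular, \eqref{target} holds. Furthermore, for all $\epsilon\ge0$ and $\nu\ge1$,
\begin{equation}\label{rate}
\big(\E\norm{x^\epsilon_\nu-x^0}^2\big)^{1/2}\le p_0\sqrt J\,\Big(\sqrt{\frac\epsilon c}+\frac1{2c\sqrt\nu}\Big).
\end{equation}
\end{theorem}

\begin{proof}
The iterated limit follows from Theorems \ref{th:reg} and \ref{th:saa}. Taking $Q=P_\nu$ and $\delta=0$ in \eqref{est} gives
\begin{equation}\label{joint}
\norm{x^\epsilon_\nu-x^0}\le K\sqrt\epsilon+\eta_\nu(0),
\end{equation}
which proves the joint limit on $\Omega_0$.

For \eqref{rate}, note that $x^\epsilon_\nu$ is the unique fixed point of \eqref{map} with $Q=P_\nu$ in a compact cube. That map is jointly continuous in $x$ and the data $(\gamma(\xi_\ell),p(\xi_\ell))_{\ell\le\nu}$, so $x^\epsilon_\nu$ is continuous in the data and hence measurable. Each $\lambda^0_j$ takes values in $[0,p_0]$ and so has variance at most $p_0^2/4$. Therefore $\E[\eta_\nu(0)^2]\le Jp_0^2/(4c^2\nu)$, and \eqref{rate} follows from \eqref{joint} by Minkowski's inequality.
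\end{proof}

\section{Conclusion}

The convergence theorem of Jiang, Shi, Wang and Chen has been derived from a scalar construction of the second-stage solution and one comparison between solutions. The comparison draws its strong monotonicity from the production costs, so its constants do not deteriorate as $\epsilon\downarrow0$. The samples enter only through the average of a fixed bounded function, so the ordinary law of large numbers suffices. By \eqref{rate}, any choice $\epsilon=O(1/\nu)$ gives a root mean square error $O(\nu^{-1/2})$. We do not claim that the dependence on $\epsilon$ in this bound is optimal.

\end{document}
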